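# Acceleration of non-Gaussian diffusions by one random antisymmetric matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the diffusion with drift $-(I+\alpha J)\nabla V$, where $V$ need not be quadratic and $J$ is a uniformly random rotation of the standard antisymmetric matrix, drawn once and independently of $V$. We assume a lower bound $\nabla^2V\ge -k$, a logarithmic Sobolev inequality, and the positivity of a harmonic mean $\rho$ of the eigenvalues of $\nabla^2V+2k$. With any prescribed probability less than one, the $L^2$ semigroup then differs from the reversible semigroup, run $1+\alpha^2$ times faster, by $O\big(\sqrt{(1/t+\alpha^2k)/\rho}\big)$ in operator norm. This holds for all $\alpha$ and $t$, with a constant independent of the dimension. If $\lambda>0$ is the reversible spectral gap, the relaxation time is therefore divided by $1+\alpha^2$, up to a small relative error, as long as $(1+\alpha^2)(\lambda+k)\ll\rho$. For $k=0$ it can be brought down to $O(1/\rho)$. The proof rests on a div-curl inequality for random matrices.

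## 1 Introduction

### 1.1 Motivation

Let $N\ge2$, and let $\mu(dx)\propto e^{-V(x)}dx$ be a probability measure on $\mathbb R^N$ with $V$ smooth. The usual way to sample $\mu$ is to run the reversible diffusion
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t.\tag{1}$$
Its relaxation time in $L^2(\mu)$ is $1/\lambda$, where $\lambda$ is the spectral gap. A few directions of weak curvature suffice to make $\lambda$ small, however stiff the other directions are.

For $V(x)=\frac12x^TSx$, Lelièvre, Nier and Pavliotis [17] construct a non-reversible linear drift which shares the dissipation between all directions and reaches the rate $\mathrm{Tr}(S)/N$. Their construction uses the matrix $S$, and they leave nonlinear drifts open. In the nonlinear case the soft directions change from point to point, and the problem no longer reduces to linear algebra. We show that one constant matrix, chosen without any knowledge of $V$, can still use the stiff directions to accelerate the soft ones. We also identify the resulting slow dynamics.

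### 1.2 Non-reversible diffusion

Let $J_0$ be block diagonal with $\lfloor N/2\rfloor$ blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, followed by a zero if $N$ is odd. Let $J=OJ_0O^T$, with $O$ Haar distributed on the orthogonal group. Then $J^2=-I+\mathbf e\mathbf e^T$, where $\mathbf e=0$ for even $N$ and $\mathbf e$ is a uniform unit vector for odd $N$. For $\alpha\in\mathbb R$, the dynamics
$$dX^\alpha_t=-(I+\alpha J)\nabla V(X^\alpha_t)\,dt+\sqrt2\,dW_t\tag{2}$$
preserves $\mu$. Let $\delta\xi=-\operatorname{div}\xi+\nabla V\cdot\xi$ be the adjoint of $\nabla$ in $L^2(\mu)$. The generator of (2) is $\mathcal L_\alpha=-\delta(I-\alpha J)\nabla$, which we realize through its closed sectorial form on $H^1(\mu)$.

The mechanism can be read from the flux $j=(I-\alpha J)\nabla f$, which satisfies
$$(1+\alpha^2)\nabla f=j+\alpha Jj+\alpha^2(\mathbf e\cdot\nabla f)\,\mathbf e.\tag{3}$$
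If the last two terms are almost orthogonal to the gradients of slow observables, then $\mathcal L_\alpha$ behaves like $(1+\alpha^2)\mathcal L_0$. A random matrix does send a given vector far from any given small subspace. The difficulty is that one matrix must do so for all functions at once, including those which depend on $J$.

### 1.3 Bibliography

The Gaussian problem goes back to Hwang, Hwang-Ma and Sheu [14]. After [17], it was extended to general diffusion matrices in [13], and the prefactor was optimized in [2]. For general $V$, a non-reversible drift never decreases the spectral gap [14]. Limits of strong drifts are characterized in [6, 10], and time-dependent mixing flows are used in [5]. At low temperature and in fixed dimension, the gain is given by an Eyring–Kramers formula [16, 18]. Random antisymmetric matrices are used in [11], and [22] chooses the matrix from the Fisher information of the target.

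Two earlier lines of work are closest to ours. Ghimenti and van Wijland [12] derived the factor $1+\alpha^2$ heuristically for one coordinate coupled to a stiff harmonic partner. They checked it against the Eyring–Kramers formula and observed it numerically in a spin glass. For kinetic Langevin dynamics and related processes, sharp accelerated rates are proved in [4, 8]. These proofs start from a given splitting into slow and dissipated variables, which is not available here. We are not aware of an earlier dimension-free comparison between the semigroups of (1) and (2).

We borrow several tools: the Bismut formula for differential forms of Elworthy and Li [9], the comparison of Haar and Gaussian matrices [19], and the use of Plancherel's theorem to pass from resolvents to semigroups (see [21]). The separate treatment of the time frequency in Section 4 follows the spirit of [4]. The scale decomposition in Section 3 is modelled on harmonic analysis proofs of the div-curl lemma, see [7].

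### 1.4 Outline of the paper

The results are stated in Section 1.5. Section 2 fixes the notation and makes a preliminary reduction. The div-curl inequality is proved in Section 3 and turned into a semigroup estimate in Section 4. Section 5 gives examples, including some which show the limits of the results. Appendix A contains the facts we need about the semigroup on vector fields.

### 1.5 Main results

Throughout, $C$ denotes a universal constant, and $\mathrm{Ent}(g)=\int g\log g\,d\mu-\int g\,d\mu\,\log\int g\,d\mu$.

**Assumption 1.** There are $k\ge0$ and $m>0$ such that
$$\nabla^2V\ge-kI,\qquad \mathrm{Ent}(h^2)\le\frac2m\int\big(|\nabla h|^2+kh^2\big)d\mu\quad\text{for all }h\in H^1(\mu).$$
Moreover, with $H=\nabla^2V+2kI$, the number $\rho$ defined by
$$\frac N\rho=\frac1m+\int_0^\infty\log\left(\int\exp\big(\mathrm{Tr}\,e^{-tH}\big)\,d\mu\right)dt\tag{4}$$
is positive.

For constant $H$, the integral in (4) equals $\mathrm{Tr}(H^{-1})$. Thus $\rho$ plays the role of a harmonic mean of the curvatures. No upper bound on $\nabla^2V$ is assumed, and its eigenvectors may vary arbitrarily.

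**Theorem 1.** *Let Assumption 1 hold and let $u\ge1$. With probability at least $1-2e^{-u^2}$ over $J$, for all $\alpha\in\mathbb R$ and all $t>0$,*
$$\big\|e^{t\mathcal L_\alpha}-e^{(1+\alpha^2)t\mathcal L_0}\big\|_{L^2(\mu)\to L^2(\mu)}\le Cu\sqrt{\frac1{\rho t}+\frac{\alpha^2k}{\rho}}.\tag{5}$$
*If the spectral gap $\lambda$ of (1) is positive, then on the same event we also have*
$$\big\|e^{t\mathcal L_\alpha}-e^{(1+\alpha^2)t\mathcal L_0}\big\|_{L^2(\mu)\to L^2(\mu)}\le Cu\sqrt{\frac{1+k/\lambda}{\rho t}}.\tag{6}$$

Theorem 1 follows from Propositions 1 and 2 below. For $k=0$, it says that beyond the time $1/\rho$ the dynamics (2) is the dynamics (1) with a faster clock, whatever the strength $\alpha$.

Let $n_\alpha(t)$ be the norm of $e^{t\mathcal L_\alpha}$ on centered functions. Let $t_\alpha=\inf\{t:n_\alpha(t)\le1/e\}$ be the relaxation time, so that $n_\alpha(t)\le e^{1-t/t_\alpha}$ for all $t\ge0$.

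**Corollary 1.** *Let Assumption 1 hold and let $\lambda>0$. On the event of Theorem 1, for all $\alpha$,*
$$\left|\sqrt{t_\alpha}-\frac1{\sqrt{(1+\alpha^2)\lambda}}\right|\le Cu\sqrt{\frac{1+k/\lambda}{\rho}}.\tag{7}$$

*Proof.* Write the right-hand side of (6) as $b/\sqrt t$. Set $y^2=(1+\alpha^2)\lambda t$ and $\varepsilon=eb\sqrt{(1+\alpha^2)\lambda}$. Then $|e\,n_\alpha(t)-e^{1-y^2}|\le\varepsilon/y$.

At $y=1+\varepsilon$ we have $e^{1-y^2}\le1/y$, hence $e\,n_\alpha\le1$. If $\varepsilon<1/4$, then at $y=1-2\varepsilon$ we have $e^{1-y^2}>1+2\varepsilon>1+\varepsilon/y$, hence $e\,n_\alpha>1$. Since $n_\alpha$ is non-increasing, the value of $y$ at $t=t_\alpha$ satisfies $|y-1|\le4\varepsilon$ in all cases. ∎

**Corollary 2.** *Assume that for every $x$ and $i$, the $i$-th smallest eigenvalue of $\nabla^2V(x)$ is at least $s_i>0$. Then (5) and (7) hold with $k=0$ and with $\rho$ replaced by $N/\sum_is_i^{-1}$. In particular, with probability at least $1-2e^{-u^2}$, for all $\alpha$,*
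$$t_\alpha\le\frac{2}{(1+\alpha^2)\lambda}+\frac{Cu^2}N\sum_{i=1}^N\frac1{s_i}.$$

*Proof.* The Bakry–Émery criterion gives $m=s_1$, and $\mathrm{Tr}\,e^{-tH}\le\sum_ie^{-ts_i}$. Hence $N/\rho\le2\sum_is_i^{-1}$. ∎

**Remark 1.** Let $k=0$ and $\rho\ge\lambda$, and choose $1+\alpha^2=\rho/\lambda$. Slow down (2) by the factor $\sqrt{1+\alpha^2}$, so that its drift is no larger than that of (1). The relaxation time is then $O(1/\sqrt{\lambda\rho})$. This is the square-root dependence on $\lambda$ known for kinetic Langevin dynamics [4], obtained here without velocity variables. We make no claim about time discretization.

**Remark 2.** The law of $J$ does not depend on $V$, but the event in Theorem 1 does. The theorem does not give the arithmetic mean $\mathrm{Tr}(S)/N$ reached by the tuned matrices of [17]. Section 5.2 shows that this mean is in general out of reach for our matrices.

## 2 A useful reduction

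We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product (antilinear on the left) and the norm in $L^2(\mu)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ for the operator norm of a matrix. Let $D=\delta\nabla=-\mathcal L_0$ and $P_t=e^{-tD}$. Both act on vector fields componentwise.

For a vector field $\xi$, let $(\nabla\xi)_{ij}=\partial_j\xi_i$ and $\operatorname{curl}\xi=\nabla\xi-(\nabla\xi)^T$. The Bochner–Weitzenböck identity reads
$$\|\xi\|_1^2:=\|\nabla\xi\|^2+\langle\xi,H\xi\rangle=\|\delta\xi\|^2+\tfrac12\|\operatorname{curl}\xi\|^2+2k\|\xi\|^2.\tag{8}$$
Let $\mathcal V$ be the domain of this form, $D_1=D+H$ the associated operator, and $T_t=e^{-tD_1}$ (see Appendix A).

Set $\tau=N/\rho$ and $\nu(t)=\log\int\exp(\mathrm{Tr}\,e^{-tH})\,d\mu$. We use Assumption 1 only through
$$H\ge kI,\qquad\mathrm{Ent}(h^2)\le2\tau\big(\|\nabla h\|^2+k\|h\|^2\big),\qquad\int_0^\infty\nu(t)\,dt\le\tau.\tag{9}$$
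In particular, $\mathrm{Ent}(|\xi|^2)\le2\tau\|\xi\|_1^2$. We shall combine this with the entropy inequality
$$\int wh^2\,d\mu\le\mathrm{Ent}(h^2)+\|h\|^2\log\int e^w\,d\mu.\tag{10}$$

**Lemma 1.** *For $\xi\in\mathcal V$, $\ \|\xi\|^2\le8\tau\|\xi\|_1^2$.*

*Proof.* Since $1\le y+e^{-y}$, we have $|\xi|^2\le t\,\xi\cdot H\xi+|\xi|^2\,\mathrm{Tr}\,e^{-tH}$. Take $t=2\tau$. The function $\nu$ is non-increasing, so $\nu(2\tau)\le1/2$. Then (10) gives $\|\xi\|^2\le4\tau\|\xi\|_1^2+\frac12\|\xi\|^2$. ∎

Replacing $k$ by $k+1/\tau$ preserves (9) with the same $\tau$. By Lemma 1, it multiplies $\|\cdot\|_1$ by at most $3$. In the proofs of Section 3 we may therefore assume that
$$k\ge1/\tau.\tag{11}$$

## 3 The random matrix problem

For a real $N\times N$ matrix $K$ and a vector $v\in\mathbb R^N$, let $\mathcal N(K)$ and $\mathcal N'(v)$ be the best constants in
$$|\langle j,K\xi\rangle|\le\mathcal N(K)\big(\|j\|\,\|\xi\|_1+\|\delta j\|\,\|\xi\|\big),\qquad\|v\cdot\xi\|\le\mathcal N'(v)\,\|\xi\|_1.\tag{12}$$
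Here $\xi$ ranges over $\mathcal V$, and $j$ over the fields in $L^2$ with $\delta j\in L^2$. Both $\mathcal N$ and $\mathcal N'$ are seminorms, and they are finite by Lemma 1.

**Proposition 1.** *Under Assumption 1, the random variable $\sigma=\mathcal N(J)+\mathcal N'(\mathbf e)$ satisfies $\mathbb E\exp(\rho\sigma^2/C)\le2$.*

The trivial bound from Lemma 1 is $\sigma\le C\sqrt{N/\rho}$, so the proposition gains a factor $\sqrt N$. Up to a universal constant, it suffices to treat real fields.

We first work with a matrix $G$ whose entries are independent standard Gaussians, and we use two classical facts. Chevet's inequality [20] states that $\mathbb E\|R^TGR\|_{\rm op}\le C\|R\|_{\rm op}|R|$ for every matrix $R$ with $N$ rows. With Gaussian concentration, this gives
$$\big(\mathbb E\|R^TGR\|_{\rm op}^4\big)^{1/2}\le C_0\|R\|_{\rm op}^2|R|^2.\tag{13}$$
Next, a $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies [1]
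$$\mathbb E\,e^{\theta F^2}\le\exp\big(2\theta\,\mathbb EF^2\big),\qquad0\le\theta\le1/4.\tag{14}$$

### 3.1 The soft directions at time $t$

Let $X_t$ solve (1) from $X_0=x$, and let $\dot Q_t=-H(X_t)Q_t$ with $Q_0=I$. Then $\|Q_t\|_{\rm op}\le e^{-kt}$ and
$$T_t\xi(x)=\mathbb E_x\big[Q_t^T\xi(X_t)\big].\tag{15}$$
Let $Q_t'$ be an independent copy of $Q_t$ with the same starting point. Let $\Pi_t(x)$ be the spectral projection of $H(x)$ on the eigenvalues smaller than $1/t$. Let $\hat\Pi_t$ be the orthogonal projection on $\operatorname{Ran}\Pi_t(x)+\operatorname{Ran}\Pi_t(X_t)$. Define an $N\times4N$ matrix and a weight by
$$R_t=\tfrac12\big[\,Q_t,\ Q_t^T,\ Q_t'^{\,T},\ \hat\Pi_t\,\big],\qquad\Lambda_t(x)=\big(\mathbb E_x\|R_t^TKR_t\|_{\rm op}^4\big)^{1/4}.$$
The matrices
$$Q_tKQ_t'^{\,T},\qquad Q_tK\hat\Pi_t,\qquad Q_t^TK\hat\Pi_t\tag{16}$$
are blocks of $4R_t^TKR_t$. Their operator norms are therefore bounded by $4\Lambda_t(x)$ in $L^4(\mathbb P_x)$.

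**Lemma 2.** *There is a universal $\theta>0$ such that $\ell_t(K)=\log\int e^{\theta\Lambda_t^2}d\mu$ satisfies $\mathbb E\int_0^\infty\ell_t(G)\,dt\le3\tau$.*

*Proof.* Let $q_1\ge\dots\ge q_N$ be the singular values of $Q_t$, and $h_1\le\dots\le h_N$ the eigenvalues of $H$. The equation for $Q_t$, lifted to the $l$-th exterior power, gives
$$q_1\cdots q_l\le\exp\Big(-\sum_{i\le l}\int_0^th_i(X_r)\,dr\Big),\qquad1\le l\le N.$$
Weak majorization and Jensen's inequality yield
$$|Q_t|^2\le\sum_i\exp\Big(-2\int_0^th_i(X_r)\,dr\Big)\le\frac1t\int_0^t\mathrm{Tr}\,e^{-tH(X_r)}\,dr.$$
The same holds for $Q_t'$. Also, $\operatorname{rank}\Pi_t\le e\,\mathrm{Tr}\,e^{-tH}$ and $(3+2e)/4<3$. Hence $|R_t|^2/3$ is bounded by an average of values of $\mathrm{Tr}\,e^{-tH}$ along the two paths. By convexity and stationarity, the function $w(x)=\mathbb E_x\exp(|R_t|^2/3)$ satisfies $\int w\,d\mu\le e^{\nu(t)}$.

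Since $\hat\Pi_t=0$ for $t\ge1/k$, we have $\|R_t\|_{\rm op}\le r_t:=\min(1,e^{1-kt})$. In particular, $\Lambda_t(x)$ is a $1$-Lipschitz function of $K$. Take $K=G$. By (13) and the concavity of $(1+\log y)^2$ on $[1,\infty)$,
$$\mathbb E\Lambda_t(x)^2\le C_0r_t^2\big(\mathbb E_x|R_t|^4\big)^{1/2}\le3C_0r_t^2\big(1+\log w(x)\big).$$
With $\theta=\min(1/4,1/(6C_0))$, inequality (14) gives $\mathbb E\,e^{\theta\Lambda_t(x)^2}\le(e\,w(x))^{r_t^2}$. Jensen's inequality then gives $\mathbb E\ell_t(G)\le r_t^2(1+\nu(t))$. We conclude from (9) and from $\int_0^\infty r_t^2\,dt=3/(2k)\le3\tau/2$. ∎

We now fix $K$ and set
$$\Gamma^2=\tau+\int_0^\infty\ell_t(K)\,dt.$$
By (10), every function $h$ satisfies
$$\|\Lambda_th\|^2\le C\big(\mathrm{Ent}(h^2)+\ell_t\|h\|^2\big).\tag{17}$$

For a field $b\in L^2$, put $b_t^\sharp=(P_t|T_tb|^2)^{1/2}$. Then $\|b_t^\sharp\|\le\|b\|$. Since $P_t$ decreases entropy, $\mathrm{Ent}((b_t^\sharp)^2)\le2\tau\|T_tb\|_1^2$. As $\int_0^\infty\|T_tb\|_1^2\,dt=\frac12\|b\|^2$, we obtain
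$$\int_0^\infty\|\Lambda_tb_t^\sharp\|^2\,dt\le C\Gamma^2\|b\|^2.\tag{18}$$

### 3.2 Two regular fields

**Lemma 3.** *For $a,b\in\mathcal V$, $\ |\langle a,Kb\rangle|\le C\Gamma\big(\|a\|_1\|b\|+\|a\|\,\|b\|_1\big)$.*

*Proof.* Differentiating $\langle T_{2t}a,KT_{2t}b\rangle$ gives
$$\langle a,Kb\rangle=2\int_0^\infty\Big(\langle T_tD_1T_ta,KT_tT_tb\rangle+\langle T_tT_ta,KT_tD_1T_tb\rangle\Big)dt.$$
By (15) and the bound on the first matrix in (16), any two fields $a',b'$ satisfy
$$|T_ta'\cdot KT_tb'|\le4\Lambda_t\,(P_t|a'|^2)^{1/2}(P_t|b'|^2)^{1/2}.$$
The first term of the integrand is thus at most $4\|D_1T_ta\|\,\|\Lambda_tb_t^\sharp\|$ in modulus. Apply the Cauchy–Schwarz inequality, (18), and $\int_0^\infty\|D_1T_ta\|^2dt=\frac12\|a\|_1^2$. The second term is treated symmetrically. ∎

### 3.3 Divergence-free fields

The next lemma is the main step. It requires no regularity of the divergence-free field.

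**Lemma 4.** *Let $Z\in L^2$ satisfy $\delta Z=0$, and let $\xi\in\mathcal V$. Then $|\langle Z,K\xi\rangle|\le C\Gamma\|Z\|\,\|\xi\|_1$.*

*Proof.* By density we may take $\xi\in C_c^\infty$.

*Step 1: decomposition.* Let $\xi_t=(1-tH)_+\,\xi$. Then $\xi_t(x)\in\operatorname{Ran}\Pi_t(x)$, $\ \partial_t\xi_t=-\Pi_tH\xi$, and $\xi_t=0$ for $t\ge1/k$. Let $\beta_t=\operatorname{curl}T_tZ$. Since $\delta T_tZ=0$, identity (8) gives, for any $Y\in L^2$,
$$2\langle D_1T_{2t}Z,Y\rangle=\langle\beta_t,\operatorname{curl}T_tY\rangle+4k\langle T_{2t}Z,Y\rangle.$$
Differentiating $\langle T_{2t}Z,K\xi_t\rangle$, we obtain
$$\langle Z,K\xi\rangle=\int_0^{1/k}\langle T_{2t}Z,Kw_t\rangle\,dt+\int_0^{1/k}\langle\beta_t,\operatorname{curl}T_t(K\xi_t)\rangle\,dt,\tag{19}$$
where $w_t=\Pi_tH\xi+4k\xi_t$.

*Step 2: the first integral.* We have $w_t(x)\in\operatorname{Ran}\Pi_t(x)$, and $|w_t|\le5|\Pi_tH\xi|$ because $H\ge kI$. By (15) and the bound on the second matrix in (16),
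$$|T_{2t}Z\cdot Kw_t|\le20\,\Lambda_tZ_t^\sharp\,|\Pi_tH\xi|.$$
Moreover, $\int_0^\infty|\Pi_tH\xi|^2dt=\xi\cdot H\xi$. By (18), the first integral in (19) is at most $C\Gamma\|Z\|\|\xi\|_1$ in modulus.

*Step 3: the cancellation.* For a field $Y$, set
$$F_t[Y](x)=\big(\mathbb E_x|Y(X_t)-Y(x)|^2\big)^{1/2},\qquad\text{so that}\quad\|F_t[Y]\|^2=2\langle Y,(1-P_t)Y\rangle.$$
Lemma 6 in the appendix gives
$$\beta_t:\operatorname{curl}T_t(K\xi_t)(x)=\frac{\sqrt2}t\,\mathbb E_x\Big[Q_t^TK\big(\xi_t(X_t)-\xi_t(x)\big)\cdot\beta_t(x)M_t\Big].$$
Here $M_t=\int_0^t\Phi_r^TdW_r$, where $\Phi_r=e^{2kr}Q_r$ has operator norm at most $e^{kr}\le e$. By the Burkholder–Davis–Gundy inequality, the $L^4(\mathbb P_x)$ norm of $\beta_t(x)M_t$ is at most $C\sqrt t\,|\beta_t(x)|$.

The increment $\xi_t(X_t)-\xi_t(x)$ lies in the range of $\hat\Pi_t$. Hölder's inequality with exponents $(4,2,4)$ and the bound on the third matrix in (16) now give
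$$|\langle\beta_t,\operatorname{curl}T_t(K\xi_t)\rangle|\le\frac C{\sqrt t}\int\Lambda_t\,\bar\beta_t\,(F_t'+F_t'')\,d\mu,\tag{20}$$
where
$$\bar\beta_t=P_{t/2}|\beta_{t/2}|,\qquad F_t'=F_t[P_t\xi],\qquad F_t''=F_t[\xi_t-P_t\xi].$$
We have used $|\beta_t|\le\bar\beta_t$, which is also part of Lemma 6. The spectral theorem and (8) give
$$\|\bar\beta_t\|\le\|\beta_{t/2}\|,\qquad\|\nabla\bar\beta_t\|\le t^{-1/2}\|\beta_{t/2}\|,\qquad\int_0^\infty\|\beta_{t/2}\|^2dt\le2\|Z\|^2.\tag{21}$$
In the two terms of (20), we shall apply (17) to different factors.

*Step 4: the term $F_t'$.* We have $\|F_t'\|^2\le2t\|\nabla\xi\|^2$. The matrix $\Phi_t$ is the derivative of $X_t$ with respect to $x$, so $\nabla P_th(x)=\mathbb E_x[\Phi_t^T\nabla h(X_t)]$. For a component $h$ of $P_t\xi$ and for $kt\le1$, it follows that
$$\begin{aligned}\int\mathbb E_x\big|\Phi_t^T\nabla h(X_t)-\nabla h(x)\big|^2d\mu&\le(e^{2kt}-1)\|\nabla h\|^2+2\langle h,D(1-P_t)h\rangle\\&\le7kt\|\nabla h\|^2+2t\|Dh\|^2.\end{aligned}$$
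The function $F_t'$ is the Hilbert norm of the map $x\mapsto P_t\xi(X_t)-P_t\xi(x)$. Its gradient is therefore bounded by the derivative of that map. Summing over the components, we get
$$\|\nabla F_t'\|^2\le7kt\|\nabla\xi\|^2+2t\|DP_t\xi\|^2.$$
By (17) and (9),
$$\int_0^{1/k}\|\Lambda_tF_t'\|^2\frac{dt}t\le C\int_0^{1/k}\Big((\tau k+\ell_t)\|\nabla\xi\|^2+\tau\|DP_t\xi\|^2\Big)dt\le C\Gamma^2\|\nabla\xi\|^2.$$
With (21) and the Cauchy–Schwarz inequality, this bounds the contribution of $F_t'$ to (19) by $C\Gamma\|Z\|\|\xi\|_1$.

*Step 5: the term $F_t''$.* We have
$$\|\xi_t-P_t\xi\|\le\|\min(tH,1)\xi\|+\|\min(tD,1)\xi\|.$$
For $y\ge0$, we have $\min(ty,1)^2\le ty$ and $\int_0^\infty\min(ty,1)^2t^{-2}dt=2y$. Hence
$$\|F_t''\|^2\le4t\|\xi\|_1^2,\qquad\int_0^\infty\|F_t''\|^2\frac{dt}{t^2}\le8\|\xi\|_1^2.$$
For $t\le1/k$, inequalities (17), (9) and (21) give $\|\Lambda_t\bar\beta_t\|\le C\big(\sqrt{\tau/t}+\sqrt{\ell_t}\big)\|\beta_{t/2}\|$. The contribution of $F_t''$ is thus at most
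$$C\int_0^{1/k}\|\beta_{t/2}\|\Big(\sqrt\tau\,\frac{\|F_t''\|}t+\sqrt{\ell_t}\,\|\xi\|_1\Big)dt\le C\Gamma\|Z\|\,\|\xi\|_1.\qquad∎$$

### 3.4 The kernel in odd dimension

**Lemma 5.** *If $v$ is a standard Gaussian vector, then $\mathbb E\,\mathcal N'(v)^2\le48\tau$.*

*Proof.* For $s\ge0$, let $q_s(x)=v\cdot(H(x)+s)^{-1}v$. For $s>0$, a Gaussian integration gives
$$\mathbb E\,e^{sq_s/4}=\det\big(I-\tfrac s2(H+s)^{-1}\big)^{-1/2}\le\exp\big(s\,\mathrm{Tr}(H+s)^{-1}\big).$$
Now $s\,\mathrm{Tr}(H+s)^{-1}=\int_0^\infty se^{-st}\,\mathrm{Tr}\,e^{-tH}dt$. Hölder's inequality therefore gives
$$\mathbb E\int e^{sq_s/4}d\mu\le\exp\Big(\int_0^\infty se^{-st}\nu(t)\,dt\Big)\le e^{s\tau}.$$
Let $\Theta(x)=\min\{s\ge0:q_s(x)\le12\tau\}$. By Markov's inequality, $(\mathbb P\otimes\mu)(\Theta>s)\le e^{-2s\tau}$. Hence $\mathbb E\int e^{\tau\Theta}d\mu\le2$.

The Cauchy–Schwarz inequality gives $|v\cdot\xi|^2\le12\tau(\xi\cdot H\xi+\Theta|\xi|^2)$. Apply (10) with $w=\tau\Theta$, and note that $\|\xi\|^2\le\tau\|\xi\|_1^2$ by (11). We obtain
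$$\mathcal N'(v)^2\le12\tau\Big(3+\log\int e^{\tau\Theta}d\mu\Big),$$
and Jensen's inequality concludes the proof. ∎

### 3.5 Proof of Proposition 1

Decompose $j=g+Z$ orthogonally, with $g$ in the closure of the gradients and $\delta Z=0$. By (8), $g\in\mathcal V$ and $\|g\|_1^2=\|\delta j\|^2+2k\|g\|^2$. We apply Lemma 3 to $g$ and Lemma 4 to $Z$, and use $\sqrt k\|\xi\|\le\|\xi\|_1$. This gives $\mathcal N(K)\le C\Gamma$.

By Lemma 2, the matrix $G_a=(G-G^T)/\sqrt2$ therefore satisfies $\mathbb E\,\mathcal N(G_a)^2\le C\tau$. A seminorm of a standard Gaussian vector has Lipschitz constant at most its $L^2$ norm. Hence (14) and Lemma 5 give
$$\mathbb E\exp\big(\mathcal N(G_a)^2/(C\tau)\big)\le2,\qquad\mathbb E\exp\big(\mathcal N'(v)^2/(C\tau)\big)\le2.\tag{22}$$

The law of $G_a$ is invariant under orthogonal conjugation. We may thus realize $G_a$ as $O\Delta O^T$. Here $O$ is Haar distributed, and $\Delta$ is obtained by multiplying the blocks of $J_0$ by exchangeable variables $a_i\ge0$ independent of $O$. Then $\mathbb E[G_a\mid O]=(\mathbb Ea_1)J$.

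A direct computation gives $\mathbb E\,\mathrm{Tr}(G_a^TG_a)=N(N-1)$ and $\mathbb E\,\mathrm{Tr}\big((G_a^TG_a)^2\big)=N(N-1)(2N-1)$. By Hölder's inequality for the singular values,
$$\mathbb Ea_1\ge\frac{N-1}{\sqrt{2N-1}}\ge\frac{\sqrt N}3.$$
For odd $N$, we realize $v$ as $|v|\,\mathbf e$, so that $\mathbb E[v\mid\mathbf e]=(\mathbb E|v|)\,\mathbf e$ with $\mathbb E|v|\ge\sqrt N/2$.

By the conditional Jensen inequality, (22) remains true with $G_a$, $v$ and $\tau$ replaced by $J$, $\mathbf e$ and $9\tau/N=9/\rho$. The Cauchy–Schwarz inequality concludes the proof. ∎

## 4 Convergence to equilibrium for initial data in $L^2(\mu)$

In this section $k$ has its original value and $J$ is fixed. Set
$$\gamma=1+\alpha^2,\qquad A=-\mathcal L_\alpha,\qquad B=\gamma D.$$
Let $f\in\mathrm{Dom}(A)$, $\varphi\in\mathrm{Dom}(B)$ and $j=(I-\alpha J)\nabla f$. Then $Af=\delta j$ and $\|j\|\le\sqrt\gamma\,\|\nabla f\|$. Consequently
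$$\operatorname{Re}\langle f,Af\rangle=\|\nabla f\|^2,\qquad|\langle\varphi,Af\rangle|\le\|B^{1/2}\varphi\|\,\|\nabla f\|.\tag{23}$$
By (3), the quantity $E(\varphi,f)=\langle B\varphi,f\rangle-\langle\varphi,Af\rangle$ equals
$$\alpha\langle\nabla\varphi,Jj\rangle+\alpha^2\langle\mathbf e\cdot\nabla\varphi,\mathbf e\cdot\nabla f\rangle.$$
Hence (12) gives
$$|E(\varphi,f)|\le\sigma|\alpha|\big(\sqrt\gamma\,\|\nabla\varphi\|_1\|\nabla f\|+\|\nabla\varphi\|\,\|Af\|\big).$$
By (8), $\|\nabla\varphi\|_1^2=\|D\varphi\|^2+2k\|\nabla\varphi\|^2$. We deduce that
$$|E(\varphi,f)|\le\varepsilon\|B\varphi\|\,\|\nabla f\|+\|B^{1/2}\varphi\|\big(\varepsilon\|Af\|+\eta\|\nabla f\|\big)\tag{24}$$
with $(\varepsilon,\eta)=(\sigma,\sigma|\alpha|\sqrt{2k})$. If $\lambda>0$, then $\lambda\|\nabla\varphi\|^2\le\|D\varphi\|^2$, and (24) also holds with $(\varepsilon,\eta)=(\sigma\sqrt{1+2k/\lambda},\,0)$.

**Proposition 2.** *Assume that (24) holds for all $\varphi$ and $f$, with some $\varepsilon>0$ and $\eta\ge0$. Then, for all $t>0$,*
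$$\|e^{-tA}-e^{-tB}\|\le C\big(\varepsilon/\sqrt t+\eta\big).$$

*Proof.* Both semigroups are contractions, so we may assume that $\eta\le1$ and $t\ge\varepsilon^2$.

*Step 1: a resolvent bound.* Let $\omega\ne0$ be real and let $b=1/|\omega|+\varepsilon^2$. We claim that
$$\|f\|\le25\,b\,\|(A-i\omega)f\|.\tag{25}$$
Take $\|f\|=1$, and set $r=(A-i\omega)f$ and $y=\sqrt{b\|r\|}$. By (23), $\|\nabla f\|^2\le\|r\|$. Let $s=\omega^2b=|\omega|+\varepsilon^2\omega^2$ and $\varphi=(B+s)^{-1}f$. Then $p=\langle\varphi,f\rangle$ is real and nonnegative, and
$$\|B\varphi\|\le1,\qquad\|B^{1/2}\varphi\|\le\frac1{2\sqrt s},\qquad\|\varphi\|\le\frac1s\le b.$$
Since $i\omega p=\langle\varphi,Af\rangle-\langle\varphi,r\rangle$, inequality (23) gives
$$sp\le\frac{\sqrt{s\|r\|}}{2|\omega|}+\frac{\|r\|}{|\omega|}\le\frac y2+y^2.$$
Next, (24) and $\varepsilon|\omega|\le\sqrt s$ give
$$|E(\varphi,f)|\le\varepsilon\sqrt{\|r\|}+\frac{\varepsilon(|\omega|+\|r\|)+\sqrt{\|r\|}}{2\sqrt s}\le\frac12+\frac{3y}2+\frac{y^2}2.$$
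Finally, $E(\varphi,f)=1-sp-i\omega p-\langle\varphi,r\rangle$. Taking real parts yields $1\le\frac12+2y+\frac52y^2$. Thus $y\ge1/5$, which is (25).

*Step 2: comparison of the resolvents.* Let $z=-1/t+i\omega$, $R_A=(A-z)^{-1}$ and $R_B=(B-z)^{-1}$. Accretivity gives $\|R_A\|\le t$ and $\|(A-z)f\|\ge\|(A-i\omega)f\|$. With (25), we obtain
$$\|R_A\|\le C/|z|\ \text{ if }|\omega|\le\varepsilon^{-2},\qquad\|R_A\|\le C\varepsilon^2\ \text{ if }|\omega|\ge\varepsilon^{-2}.\tag{26}$$
The same bounds hold for $R_B$ by the spectral theorem.

Let $h$ and $r$ be unit vectors, and set $f=R_Ar$ and $\varphi=R_B^*h$. Then $E(\varphi,f)=\langle h,(R_A-R_B)r\rangle$. We have $\|B\varphi\|\le1$ and $\|B^{1/2}\varphi\|\le|z|^{-1/2}$. For $|\omega|\le\varepsilon^{-2}$, we also have $\|\nabla f\|^2\le C/|z|$ and $\|Af\|\le C$. In this range, (24) gives $\|R_A-R_B\|\le C(\varepsilon|z|^{-1/2}+\eta|z|^{-1})$, and therefore
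$$\|R_A^3-R_B^3\|\le C\big(\varepsilon|z|^{-5/2}+\eta|z|^{-3}\big).\tag{27}$$

*Step 3: high frequencies.* Let $R'=(A+\varepsilon^{-2}-i\omega)^{-1}$. The resolvent identity reads $R_A=\big(1+(\varepsilon^{-2}-t^{-1})R_A\big)R'$. For $|\omega|\ge\varepsilon^{-2}$, it follows from (26) that
$$|\langle h,R_A^3r\rangle|\le C\varepsilon^2\,\|R'^*h\|\,\|R'r\|.$$
By Plancherel's theorem and contractivity, the integrals $\int\|R'r\|^2d\omega$ and $\int\|R'^*h\|^2d\omega$ are at most $\pi\varepsilon^2$. Hence
$$\int_{|\omega|\ge\varepsilon^{-2}}|\langle h,R_A^3r\rangle|\,d\omega\le C\varepsilon^4,\tag{28}$$
and the same holds for $B$.

*Step 4: inversion.* We have $2R_A^3=\int_0^\infty s^2e^{sz}e^{-sA}ds$. Fourier inversion gives
$$\langle h,e^{-tA}r\rangle=\frac e{\pi t^2}\int_{\mathbb R}e^{-i\omega t}\langle h,R_A^3r\rangle\,d\omega.$$
We subtract the same formula for $B$ and use (27) and (28):
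$$\|e^{-tA}-e^{-tB}\|\le\frac C{t^2}\big(\varepsilon t^{3/2}+\eta t^2+\varepsilon^4\big).$$
Since $t\ge\varepsilon^2$, this proves the proposition. ∎

*Proof of Theorem 1.* By Proposition 1, we have $\sigma\le Cu/\sqrt\rho$ with probability at least $1-2e^{-u^2}$. This event does not depend on $\alpha$ or $t$. Applying Proposition 2 with the two choices of $(\varepsilon,\eta)$ in (24) gives (5) and (6). ∎

## 5 Examples

### 5.1 A metastable target

Let $V(x)=\sum_iv(x_i)$ with $v''\ge-k$ and $k>0$. Assume that $\mu_1\propto e^{-v}$ satisfies $\mathrm{Ent}_{\mu_1}(h^2)\le\frac2m\int|h'|^2d\mu_1$. This inequality tensorizes. Since $\log\mathbb Ee^Y\le2\,\mathbb EY$ when $0\le Y\le1$, formula (4) gives
$$\frac1\rho\le\frac1{Nm}+2\int\frac{d\mu_1}{v''+2k}.$$
Suppose that $v''\ge1$ outside a set of $\mu_1$-measure at most $k$, and that $N\ge1/m$. Then $\rho\ge1/5$, and Corollary 1 gives
$$\sqrt{(1+\alpha^2)\lambda\,t_\alpha}=1+O\Big(u\sqrt{(1+\alpha^2)(\lambda+k)}\Big).$$

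This applies to two sharp wells separated by a broad barrier, for which $k$ and $\lambda$ are small. The measure $\mu$ then has $2^N$ modes and a scalar covariance matrix. The soft directions at $x$ are those of the coordinates which lie on the barrier, so they are not contained in any fixed proper subspace.

### 5.2 Limits of the results

*The factor $1+\alpha^2$.* The following is the usual consequence of the sector condition (23). It holds for every antisymmetric $J$ with $\|J\|_{\rm op}\le1$, provided $\lambda>0$. For a real centered observable $r$, take $f=A^{-1}r$ and $\varphi=D^{-1}r$ in (23). This gives
$$\langle r,A^{-1}r\rangle\ge\frac{\langle r,D^{-1}r\rangle}{1+\alpha^2}.$$
Thus no such matrix reduces an asymptotic variance by more than the factor $1+\alpha^2$. Since $\|A^{-1}\|\le\int_0^\infty n_\alpha\,dt\le2t_\alpha$, none reduces the relaxation time by more than $2(1+\alpha^2)$.

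*The error $(\rho t)^{-1/2}$.* Let $N$ be even, and let $V=\frac12x^TSx$ with $S=\operatorname{diag}(1/N,1,\dots,1)$. With $k=0$ and $m=1/N$, we have $1/3\le\rho\le1$. For every realization of $J$, the linear functions in the directions $e_1$ and $Je_1$ span an invariant plane. In an orthonormal basis of this plane, $A$ has the matrix
$$\begin{pmatrix}1/N&a\\-a&1\end{pmatrix},\qquad a=\alpha/\sqrt N,$$
while $B$ is diagonal. Let $16\le t\le N$ and choose $a^2=1/t$. The eigenvalues $\lambda_\pm$ of this matrix are real, with $\lambda_-\le3/t$ and $1/2\le\lambda_+\le1$. The off-diagonal entries of $e^{-tA}$ have modulus
$$|a|\,\frac{e^{-\lambda_-t}-e^{-\lambda_+t}}{\lambda_+-\lambda_-}\ge\frac{e^{-3}-e^{-8}}{\sqrt t}.$$
So the order of the first term in (5) cannot be improved.

*The harmonic mean.* Let $N$ be a multiple of $4$. Let $S$ equal $1$ on a subspace $F$ of dimension $3N/4$, and a large number $L$ on $F^\perp$. The subspace $F\cap JF$ is nontrivial and invariant under $J$. The linear functions along it decay at rate exactly $1$, so $t_\alpha=1$ for all $\alpha$. Hence the harmonic mean in Corollary 2 cannot be replaced by the geometric or the arithmetic mean.

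*The term $\alpha^2k/\rho$.* Let $V(x)=\frac12|x|^2+w(|x|-\sqrt N)$. Here $w$ is smooth, even and supported in $[-1,1]$, with $0\le w\le b$ and $w=b$ on $[-\frac12,\frac12]$. For large $N$, Assumption 1 holds with $m=e^{-b}$ and some $k\ge1$ independent of $N$. Since $N/\rho\le e^b+N/k$, we then have $\rho\ge1/2$.

The law of $|x|-\sqrt N$ converges to a multiple of $e^{-y^2-w(y)}dy$. Hence, for large $N$, $D$ has a radial eigenfunction with eigenvalue $0<\lambda'\le Ce^{-b}$. On radial functions, $\mathcal L_\alpha=\mathcal L_0$ for every $J$. For $\alpha=1$ and $t=(\log2)/\lambda'$, the left-hand side of (5) is thus at least $1/4$, although $\rho t$ is arbitrarily large. The second term in (5) therefore cannot be dropped.

## Appendix A: The semigroup on vector fields

We use the following standard facts, valid for smooth $V$ with $\nabla^2V\ge-kI$; see [3, 15].

1. The form domain of $D_1$ is $\mathcal V=\{\xi\in L^2:\delta\xi,\operatorname{curl}\xi\in L^2\}$. The space $C_c^\infty$ is dense in $\mathcal V$, and (8) holds on $\mathcal V$.
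2. One has $T_t\nabla=e^{-2kt}\nabla P_t$. Hence $T_t$ preserves the closure of the gradients and its orthogonal complement $\ker\delta$.
3. The solution of (1) is global and smooth in its starting point, with derivative $\Phi_t=e^{2kt}Q_t$. The Feynman–Kac formula (15) holds.

The next lemma contains the Bismut formula of [9], in a centered form. We give the proof for completeness, and write $\beta:\beta'=\sum_{i,j}\beta_{ij}\beta'_{ij}$.

**Lemma 6.** *Let $t>0$ and $M_t=\int_0^t\Phi_r^TdW_r$. For $Y\in L^2(\mu)$, almost every $x$, and every antisymmetric matrix $\beta$,*
$$\beta:\operatorname{curl}T_tY(x)=\frac{\sqrt2}t\,\mathbb E_x\Big[Q_t^T\big(Y(X_t)-Y(x)\big)\cdot\beta M_t\Big].$$
*Moreover, $|\operatorname{curl}T_tY|\le P_t|\operatorname{curl}Y|$ for $Y\in\mathcal V$.*

*Proof.* Suppose first that $Y$ is $C^1$ and bounded, with bounded curl. Pull-back by the flow commutes with the exterior derivative. Taking expectations in the sense of distributions, we get
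$$\operatorname{curl}T_rY(x)=\mathbb E_x\big[Q_r^T\operatorname{curl}Y(X_r)\,\Phi_r\big].\tag{29}$$
Since $\|Q_r\|_{\rm op}\|\Phi_r\|_{\rm op}\le1$, the second assertion follows by density.

Now let $Y\in C_c^\infty$ and $Y_r=T_{t-r}Y$. The field $Y_r$ is smooth and bounded, and its curl is bounded by (29). The process $U_r=Q_r^TY_r(X_r)$ is a bounded martingale, with $dU_r=\sqrt2\,Q_r^T\nabla Y_r(X_r)\,dW_r$. By the Itô isometry and (29),
$$\mathbb E_x\big[U_tM_t^T-M_tU_t^T\big]=\sqrt2\int_0^t\mathbb E_x\big[Q_r^T\operatorname{curl}Y_r(X_r)\,\Phi_r\big]dr=\sqrt2\,t\operatorname{curl}T_tY(x).$$
Contracting with $\beta$ gives
$$\beta:\operatorname{curl}T_tY(x)=\frac{\sqrt2}t\,\mathbb E_x\big[Q_t^TY(X_t)\cdot\beta M_t\big].$$
Both sides depend continuously on $Y\in L^2(\mu)$, so this identity extends to all such $Y$. For a constant field, the left-hand side vanishes by (29). Hence $\mathbb E_x[Q_t\beta M_t]=0$, and we may subtract $Y(x)$. ∎
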